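\documentclass{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\title{A Characterization of the Conversion Rules that Guarantee an Optimum Equilibrium in Liquidity Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
When a startup is sold, the holder of a convertible instrument may take back the principal or convert to shares, and the better choice depends on what the other holders do. Van der Meyden proposed that a well-designed contract should guarantee an optimum pure strategy Nash equilibrium, one that every investor weakly prefers to all the others. He showed that Y Combinator's Pre-Money and Post-Money SAFE contracts each do so, and that a mixture of the two need not. We solve the design problem for arbitrary conversion rules, with one instrument per investor: an optimum equilibrium exists for all principals and sale values if and only if the rule satisfies two explicit families of inequalities that limit dilution. A single procedure then finds the optimum with quadratically many evaluations of the rule. We also show that anti-dilution protection against other conversions is incompatible with guaranteed existence of a pure equilibrium as soon as one instrument, such as a stock option, converts to a fixed number of shares. Among contracts that differ in which instruments they count in the company's capitalization, we classify those that guarantee a pure equilibrium. If investors may hold several instruments, exactly two of these designs retain the guarantee: the Pre-Money and the Post-Money SAFE. For mixtures of the two, deciding whether a pure equilibrium exists is NP-complete, and deciding whether one exists at every sale value is $\Pi_2^p$-complete.
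\end{abstract}

\section{Introduction}

Early investors in a startup often buy a contract that will turn into shares later. A standard example is Y Combinator's Simple Agreement for Future Equity (SAFE). If the company is sold or listed while the contract is outstanding (a ``Liquidity Event''), the investor can either cash out, recovering the principal, or convert, sharing in whatever is left after the cashouts. The Post-Money SAFE simply promises the greater of the two amounts.

Van der Meyden \cite{vdM21} observed that this promise has no obvious meaning, because the value of converting depends on who else converts. He modelled the situation as a game and proposed a criterion for good design. At every sale value there should be a pure strategy Nash equilibrium that pays each investor at least as much as any other such equilibrium does. He verified the criterion for companies that issue only Pre-Money SAFEs and, by a different argument, for companies that issue only Post-Money SAFEs. He also showed that one contract of each kind can leave the game without a pure equilibrium.

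These results check the criterion for particular contracts. They leave open which contracts satisfy it, and whether there is anything special about the two that are in use. We answer both questions. We allow the fraction of the company that each converting investor receives to be an arbitrary function of the set of converting investors, and call this function the \emph{conversion rule}. Throughout, ``equilibrium'' means pure strategy Nash equilibrium, and each investor holds one instrument unless we say otherwise.

The results are as follows.
\begin{itemize}
\item Section~\ref{sec:model} defines the game for an arbitrary conversion rule. Section~\ref{sec:contracts} describes the rules that arise from SAFEs, stock options and the model of \cite{vdM21}.

\item Section~\ref{sec:general} contains the main result, Theorem~\ref{thm:main}. A rule has an optimum equilibrium for all principals and all sale values if and only if it satisfies two conditions, (A) and (B), that mention neither principals nor sale values. The optimum is then found by starting with everybody converting and letting those who lose withdraw one at a time. Both existence theorems of \cite{vdM21} are special cases, and within the model of that paper the two conditions reduce to one inequality for each ordered pair of investors. We also show that equilibrium payouts always exist and are unique if and only if every instrument converts to a fixed number of shares.

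\item Section~\ref{sec:antidilution} proves an impossibility theorem. Suppose that one investor's conversion never reduces the number of shares issued to another, and sometimes increases it. If any one instrument converts to a fixed number of shares, then there are principals and a sale value with no equilibrium. An example shows that the guarantee for Post-Money SAFEs can be destroyed by a single stock option.

\item Section~\ref{sec:counting} treats all the contracts obtained from a capped SAFE by varying which other instruments are counted in the capitalization. An equilibrium is guaranteed exactly when the instruments fall into series, each counting all the other series and not itself. If an investor may hold several instruments, only the two extreme cases remain, and these are the Pre-Money and the Post-Money SAFE.

\item Section~\ref{sec:mixed} considers a given mixture of Pre-Money and Post-Money SAFEs, with given principals. Existence of an equilibrium is NP-complete at a given sale value, and existence at all sale values is $\Pi_2^p$-complete.
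\end{itemize}

Thus the soundness of a contract form has an exact answer, whereas checking an individual portfolio of incompatible forms is intractable in the worst case. Section~\ref{sec:related} compares these results with earlier work and lists what remains open.

\section{The Liquidity Event Game of a Conversion Rule}\label{sec:model}

Let $N$ be a set of $n$ instruments. We write $C+i$ and $C-i$ for $C\cup\{i\}$ and $C\setminus\{i\}$, and $p(C)$ for $\sum_{i\in C}p_i$, and similarly for other vectors. A \emph{conversion rule} $w$ specifies numbers $w_i(C)$, for $i\in C\subseteq N$, with
\[ w_i(C)>0 \qquad\text{and}\qquad \sum_{i\in C}w_i(C)<1 . \]
Here $w_i(C)$ is the fraction of the company owned by $i$ when exactly the instruments in $C$ convert. The rest belongs to the common stockholders, who have no move.

A game is given by a rule, principals $p_i>0$, and a value $V>0$ to be distributed. We identify a strategy profile with the set $C$ of instruments that \emph{convert}. (In \cite{vdM21} it is identified with the complement.) The residue after cashouts is
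\[ R(C)=V-p(N\setminus C)=W+p(C),\qquad\text{where } W=V-p(N). \]
If $R(C)\ge 0$, the payouts are
\[ U_i(C)=\begin{cases} w_i(C)\,R(C) & \text{if } i\in C,\\ p_i & \text{if } i\notin C.\end{cases} \]
If $R(C)<0$, those who cash out divide $V$ in proportion to their principals, and the others receive nothing.

A profile is an \emph{equilibrium} if no investor can obtain strictly more by changing their own move. An equilibrium $C^*$ is \emph{optimum} if $U_i(C^*)\ge U_i(C)$ for every $i$ and every equilibrium $C$. We call a rule
\begin{itemize}
\item \emph{solvable} if for all $p$ and $V$ there is an equilibrium;
\item \emph{sound} if for all $p$ and $V$ there is an optimum equilibrium;
\item \emph{determinate} if for all $p$ and $V$ there is an equilibrium, and all equilibria give the same payouts.
\end{itemize}
Quantifying over principals is appropriate for assessing a contract form. The rule generated by capped SAFEs depends on each principal and cap only through their ratio, so scaling the two together changes $p_i$ and leaves $w$ unchanged. Such a form therefore meets the criterion of \cite{vdM21} for all settings of its parameters exactly when all the rules that it generates are sound.

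Small sale values cause no difficulty. The following extends Theorem~1 of \cite{vdM21} to arbitrary rules.

\begin{lem}\label{lem:small}
If $V\le p(N)$, then $\emptyset$ is the only equilibrium.
\end{lem}

\begin{proof}
We show that in every profile $C\ne\emptyset$ some member of $C$ strictly gains by cashing out. Applied to singletons, this also shows that $\emptyset$ is an equilibrium. Let $R=R(C)$, so that $R\le p(C)$. If $R\le0$, converting pays nothing and cashing out pays a positive amount. If $R>0$, then $i\in C$ obtains at least $\min(p_i,R)$ by cashing out, since the others who cash out take at most their principals. The claim follows from
\[ \sum_{i\in C}\min(p_i,R)\ \ge\ \min(p(C),R)\ =\ R\ >\ \sum_{i\in C}U_i(C). \qedhere \]
\end{proof}

From now on we assume $V>p(N)$. Then $R(C)\ge W>0$ for all $C$, and cashing out always pays the principal. For $j\notin C$ define the \emph{conversion ratio}
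\[ r_j(C)=\frac{w_j(C+j)}{1-w_j(C+j)} . \]
When $j$ joins $C$, this is the number of shares that $j$ holds for each share held by everyone else. The ratios determine the rule. Since $R(C+j)=R(C)+p_j$, the \emph{gain} of $j$ from joining $C$ is
\begin{equation}\label{eq:gain}
U_j(C+j)-p_j=\bigl(1-w_j(C+j)\bigr)\bigl(r_j(C)R(C)-p_j\bigr),
\end{equation}
which has the sign of $r_j(C)R(C)-p_j$.

\section{Conversion Rules of SAFEs and Related Contracts}\label{sec:contracts}

\subsection{Share Counts}

Contracts usually specify numbers of shares. Take the common stock as the unit, and let $s_i(C)>0$ be the number of shares issued to $i\in C$. Then
\[ w_i(C)=\frac{s_i(C)}{1+\sum_{j\in C}s_j(C)},\qquad r_j(C)=\frac{s_j(C+j)}{1+\sum_{i\in C}s_i(C+j)} . \]
Every rule arises from a unique system of share counts. Instrument $i$ is \emph{fixed} if $s_i(C)$ does not depend on $C$. Non-participating preferred stock with a set conversion price is of this kind, with the liquidation preference as its principal. A rule is \emph{monotone} if $s_i(C)\le s_i(C+j)$ whenever $i\in C$. In a monotone rule, an instrument that is not fixed carries some anti-dilution protection against the conversion of others.

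\subsection{Counting Rules}\label{sec:countingdef}

A capped SAFE converts to a set multiple of a ``Liquidity Capitalization'', and the contract lists the securities that this capitalization includes. To capture all such lists, take \emph{stakes} $a_i>0$ and an irreflexive relation $i\to j$ on $N$, read ``$i$ counts $j$''. The associated \emph{counting rule} is given by
\begin{equation}\label{eq:counting}
s_i(C)=a_i\Bigl(1+\sum_{j\in C,\ i\to j}s_j(C)\Bigr)\qquad(i\in C).
\end{equation}
We require that these equations have a positive solution for $C=N$. Writing them as $s=a+As$, we then have $As<s$, so the nonnegative matrix $A$ has spectral radius less than $1$. So does each principal submatrix $A_C$. Hence $s(C)=\sum_{k\ge0}A_C^k\,a_C$ is the unique solution for $C$, and the rule is monotone.

The two capped SAFEs, as formalized in \cite{vdM21}, are as follows, where $c_i$ is the cap.
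\begin{itemize}
\item A Pre-Money SAFE counts no other instrument, and has $a_i=p_i/c_i$.
\item A Post-Money SAFE receives the fraction $p_i/c_i$ of all shares, its own included. Equivalently, it counts every other instrument and has $a_i=p_i/(c_i-p_i)$.
\end{itemize}

\subsection{Stock Options}\label{sec:options}

Consider an option to buy a set number of shares for a total exercise price $p_i$, where the money paid on exercise is added to the proceeds of the sale. Add $p_i$ to the sale price to obtain $V$, and add the constant $p_i$ to the holder's payoff. Exercising is then the same as converting, and letting the option lapse is the same as cashing out. So, whenever the sale price exceeds the principals of the instruments that are not options, an option is a fixed instrument in our model.

\subsection{Linear Rules}\label{sec:lineardef}

The general model of \cite{vdM21} consists of the rules
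\[ w_i(C)=\frac{b_i}{\beta+\alpha(C)},\qquad b_i>0,\quad \beta>0,\quad \alpha_i\ge0, \]
where $b_i$ is $p_i/\gamma_i$ in the notation of that paper. We call these \emph{linear rules}, and put $e_i=b_i-\alpha_i$. Condition (3) of \cite{vdM21} says that $e_i\ge0$ for all $i$. It is shown there that under this condition an optimum exists if any equilibrium does, but that there may be no equilibrium. Pre-Money and discount-only SAFEs have $e_i=0$. Capped Post-Money SAFEs have $\beta=1$ and $\alpha_i=0$.

\section{Optimum Equilibria in the General Game}\label{sec:general}

Consider the following conditions on a conversion rule.
\begin{itemize}
\item[(A)] For all $C$ and all distinct $i,j\notin C$,
\[ r_i(C+j)\bigl(1+r_j(C)\bigr)\ \ge\ r_i(C). \]
\item[(B)] For all disjoint $C,D$ and all $i\in C$,
\[ w_i(C\cup D)\Bigl(1+\sum_{j\in D}r_j(C)\Bigr)\ \ge\ w_i(C). \]
\end{itemize}
A conversion dilutes the other investors, but it also returns a principal to the residue. By \eqref{eq:gain}, an investor $j$ who has nothing to gain by joining $C$ would return at least $r_j(C)R(C)$. Condition (A) says that this offsets the dilution as seen by another investor who is deciding whether to convert. Condition (B) says that, for any group of such investors, it offsets the dilution as seen by an investor who is already converting.

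The \emph{withdrawal procedure} starts with $C=N$ and, while some $j\in C$ has $U_j(C)<p_j$, removes one such $j$. It evaluates the rule at most $n(n+1)/2$ times.

\begin{thm}\label{thm:main}
A conversion rule is sound if and only if it satisfies (A) and (B). In that case, for all $p$ and $V>p(N)$, the withdrawal procedure ends at an optimum equilibrium that contains every equilibrium, whatever the order of removals. Condition (A) alone implies that the rule is solvable.
\end{thm}

For necessity we use two lemmas. The first isolates a group $D$ of investors, while making those in $B$ convert and the rest cash out.

\begin{lem}\label{lem:local}
Let $B,D\subseteq N$ be disjoint, and let $p_j>0$ be given for $j\in D$. The other principals and $V>p(N)$ can be chosen so that $R(B)=1$ and the equilibria are exactly the profiles $B\cup S$, with $S\subseteq D$, at which no member of $D$ can gain by changing their move.
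\end{lem}

\begin{proof}
Give each member of $B$ the principal $\varepsilon$, and set $W=1-|B|\varepsilon$. Take $\varepsilon>0$ so small that $\varepsilon<r_i(C)W$ for all $C$ and $i\notin C$. By \eqref{eq:gain}, members of $B$ strictly prefer to convert in every profile.

Let $Z=N\setminus(B\cup D)$ and $\omega=\max_C\sum_{i\in C}w_i(C)<1$. Give each member of $Z$ a principal greater than $\omega(1+p(D))/(1-\omega)$, and put $V=W+p(N)$. If $C$ meets $Z$, then
\[ \sum_{k\in C\cap Z}U_k(C)\ \le\ \omega\bigl(1+p(D)+p(C\cap Z)\bigr)\ <\ p(C\cap Z), \]
so some member of $C\cap Z$ strictly prefers to cash out. Hence no equilibrium meets $Z$, and no member of $Z$ gains by joining a profile that is disjoint from $Z$.
\end{proof}

Scaling $p$ and $V$ together does not affect the equilibria. So the case $B=\emptyset$ shows that \emph{the restriction of a solvable rule to a subset of the instruments is solvable}.

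Now let $D=\{i,j\}$, and write
\[ x_i=r_i(B),\qquad y_i=r_i(B+j),\qquad \Delta_i=y_i(1+x_j)-x_i, \]
and symmetrically for $j$. Condition (A) at $B$ says that $\Delta_i\ge0$ and $\Delta_j\ge0$. In the game given by Lemma~\ref{lem:local}, the gain of $i$ from converting has the sign of
\begin{equation}\label{eq:two}
x_i-p_i\ \text{ if $j$ cashes out},\qquad y_i(1+p_j)-p_i\ \text{ if $j$ converts},
\end{equation}
and symmetrically for $j$.

\begin{lem}\label{lem:two}
Let $x_i,y_i,x_j,y_j$ be positive, and consider two players whose gains have the signs in \eqref{eq:two}. In each case below, $p_i,p_j>0$ can be chosen so that the conclusion holds.
\begin{itemize}
\item[(a)] If $\Delta_i<0<\Delta_j$, there is no equilibrium.
\item[(b)] If $\Delta_i<0$ and $\Delta_j\le0$, the equilibria are the two profiles in which exactly one player converts, and that player's gain is positive.
\item[(c)] If $\Delta_i>0$ and $\Delta_j\ge0$, it is an equilibrium for neither player to convert, and also for both to convert. In the latter, the gain of $i$ is positive.
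\end{itemize}
\end{lem}

\begin{proof}
(a) Take $p_i=x_i-\varepsilon$ and $p_j=x_j+\varepsilon$ with $\varepsilon>0$ small. Then $i$ strictly prefers the opposite move to that of $j$, while $j$ strictly prefers the same move as $i$.

(b) Take $y_i(1+x_j)<p_i<x_i$. Then $y_j(1+p_i)<y_j(1+x_i)\le x_j$, so we can take $y_j(1+p_i)<p_j<x_j$. It follows that $y_i(1+p_j)<p_i$. Each player gains by converting alone and loses by converting with the other.

(c) Take $p_j=x_j$ and $x_i<p_i<y_i(1+x_j)$. Neither player gains by converting alone. When both convert, $i$ gains, and so does $j$, because $y_j(1+p_i)>y_j(1+x_i)\ge p_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Condition (A) gives an equilibrium.} We claim that every set $C$ reached by the procedure satisfies
\begin{equation}\label{eq:closed}
p_i\ge r_i(C)R(C)\qquad\text{for all } i\notin C.
\end{equation}
This is vacuous for $C=N$. Suppose that it holds for $C+j$ and that $j$ is removed. By \eqref{eq:gain} we have $p_j>r_j(C)R(C)$. This gives \eqref{eq:closed} for $j$, and also $R(C+j)\ge(1+r_j(C))R(C)$. For $i\notin C+j$, condition (A) then yields
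\[ p_i\ \ge\ r_i(C+j)R(C+j)\ \ge\ r_i(C+j)\bigl(1+r_j(C)\bigr)R(C)\ \ge\ r_i(C)R(C). \]
This proves the claim. At the final set $C^*$ no member gains by leaving, and by \eqref{eq:closed} no one gains by joining. So $C^*$ is an equilibrium.

\emph{Condition (B) makes it optimum.} Let $C$ be any equilibrium, and let $E\supseteq C$. Since $C$ satisfies \eqref{eq:closed},
\[ R(E)=R(C)+p(E\setminus C)\ \ge\ \Bigl(1+\sum_{j\in E\setminus C}r_j(C)\Bigr)R(C). \]
By (B), $U_i(E)\ge U_i(C)\ge p_i$ for all $i\in C$. Hence the procedure never removes a member of $C$, so $C\subseteq C^*$, and $U_i(C^*)\ge U_i(C)$ for $i\in C$. For $i\notin C$ we have $U_i(C)=p_i\le U_i(C^*)$, because $C^*$ is an equilibrium. With Lemma~\ref{lem:small}, this shows that the rule is sound.

\emph{A sound rule satisfies (A).} Otherwise $\Delta_i<0$ for some $B,i,j$. Apply Lemmas~\ref{lem:local} and~\ref{lem:two}. If $\Delta_j>0$, we obtain a game with no equilibrium. If $\Delta_j\le0$, we obtain a game whose only equilibria are $B+i$ and $B+j$. Investor $i$ strictly prefers the first and $j$ the second, so neither is optimum.

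\emph{A sound rule satisfies (B).} We use induction on $|D|$, the case $D=\emptyset$ being trivial. Let $D=\{j\}$ and put $B=C-i$. By (A), $y_i\ge x_i/(1+x_j)$ and $y_j\ge x_j/(1+x_i)$. Hence
\begin{equation}\label{eq:single}
\begin{aligned}
w_i(C+j)\bigl(1+r_j(C)\bigr)&=\frac{y_i}{1+y_i}\,(1+y_j)\\
&\ge\frac{x_i}{1+x_i+x_j}\cdot\frac{1+x_i+x_j}{1+x_i}=w_i(C).
\end{aligned}
\end{equation}

Now let $|D|\ge2$. Apply Lemma~\ref{lem:local} with $B=C$ and $p_j=r_j(C)$ for $j\in D$. In the resulting game every member of $D$ is indifferent at $C$, so $C$ is an equilibrium. For $S\subseteq D$ and $i\in C$, the instance of (B) for $C$, $S$ and $i$ says precisely that $U_i(C\cup S)\ge U_i(C)$. There are two cases.

Suppose that $U_j(C\cup D)>p_j$ for all $j\in D$. Then $C\cup D$ is an equilibrium. An optimum equilibrium must pay each $j\in D$ more than $p_j$, so it contains $D$, and by Lemma~\ref{lem:local} it equals $C\cup D$. Comparing it with the equilibrium $C$ gives $U_i(C\cup D)\ge U_i(C)$.

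Suppose instead that $U_j(C\cup D)\le p_j$ for some $j\in D$, and let $E=(C\cup D)-j$. By \eqref{eq:gain}, $R(E+j)\ge(1+r_j(E))R(E)$. The singleton case of (B), applied at $E$, gives $U_i(E+j)\ge U_i(E)$. The induction hypothesis for $D-j$ gives $U_i(E)\ge U_i(C)$. So again $U_i(C\cup D)\ge U_i(C)$.
\end{proof}

Condition (A) concerns two investors at a time. The next example shows that the size of the groups in (B) cannot be bounded.

\begin{example}
Let $N=\{h,1,\dots,m\}$ with $m\ge2$, and put $x=1/(m+1)$ and $\varepsilon=x/3$. Let $d_k=1+kx$ for $k<m$, and $d_m=(1+x)d_{m-1}$. Define a rule by $r_j(C)=x$ for $j\ne h$ and $r_h(C)=\varepsilon/d_{|C|}$. Conditions (A) and (B) are trivial for $i\ne h$. For $i=h$, condition (A) reads $d_{k+1}\le(1+x)d_k$, which is true, and (B) reads
\[ (1+lx)(d_k+\varepsilon)\ge d_{k+l}+\varepsilon . \]
This holds when $k+l<m$. It fails when $k=0$ and $l=m$, because $m\varepsilon<(m-1)x$. So the rule is solvable and all its proper restrictions are sound, but it is not sound.
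\end{example}

For linear rules, on the other hand, pairs of investors suffice.

\begin{cor}\label{cor:linear}
A linear rule with $n\ge2$ is sound if and only if
\begin{equation}\label{eq:linear}
e_j\ \ge\ w_j(\{j\})\,e_i\qquad\text{for all } i\ne j.
\end{equation}
If $e_i\ge0$ for all $i$, then \eqref{eq:linear} is also equivalent to solvability.
\end{cor}

\begin{proof}
With $f=\beta+\alpha(C)$ we have $r_i(C)=b_i/(f-e_i)$, where the denominator is positive. After clearing denominators, $\Delta_i$ at $C$ has the sign of
\[ (f+\alpha_j)(f-e_i)-(f+\alpha_j-e_i)(f-e_j)=(f+\alpha_j)e_j-b_je_i . \]
So (A) says that $e_j\ge w_j(C+j)e_i$, and \eqref{eq:linear} is the case $C=\emptyset$.

Conversely, assume \eqref{eq:linear}. Then $e_j\ge w_j(\{j\})w_i(\{i\})e_j$, which forces $e_j\ge0$ for all $j$. As $w_j(C+j)\le w_j(\{j\})$, condition (A) holds for all $C$. Also $r_j(C)\ge b_j/f\ge\alpha_j/f$, so $1+\sum_{j\in D}r_j(C)\ge(f+\alpha(D))/f$, which is (B).

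Finally, suppose that $0\le e_j<w_j(\{j\})e_i$. Then $e_i>e_j\ge w_i(\{i\})e_j$, so $\Delta_i<0<\Delta_j$ at $\emptyset$. By Lemma~\ref{lem:two}(a), the rule is not solvable.
\end{proof}

For Pre-Money SAFEs, \eqref{eq:linear} reads $0\ge0$. For capped Post-Money SAFEs it reads $b_j\ge b_jb_i$. Thus the two existence theorems of \cite{vdM21} have a common proof.

A sound rule may still have several equilibria with different payouts. We can say exactly when this never happens. The ``if'' direction below also follows from a theorem of Guo \cite{Guo12}. We give a direct argument, which will be needed again in Section~\ref{sec:counting}.

\begin{thm}\label{thm:unique}
A conversion rule is determinate if and only if every instrument is fixed.
\end{thm}

\begin{proof}
A determinate rule is sound, so it satisfies (A). By Lemma~\ref{lem:two}(c), every instance of (A) is an equality. Putting $a_i=r_i(\emptyset)$, induction on $|C|$ gives $r_i(C)=a_i/(1+a(C))$. These are the ratios of the rule with $s_i(C)=a_i$.

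Conversely, let $s_i(C)=a_i$ for all $i$ and $C$, and let $q(C)=R(C)/(1+a(C))$ be the price of a share. All of $V$ is distributed, so for any $I\subseteq N$,
\begin{equation}\label{eq:price}
\sum_{i\in I}U_i(C)=V-p\bigl(N\setminus(C\cup I)\bigr)-\bigl(1+a(C\setminus I)\bigr)\,q(C).
\end{equation}
Taking $I=\{i\}$, we see that a change of move is profitable exactly when it lowers $q$. In particular, a profile that minimizes $q$ is an equilibrium.

Let $C$ be any equilibrium, and let $q=q(C)$. For $j\notin E$, the price $q(E+j)$ is an average of $q(E)$ and $p_j/a_j$ with positive weights. Since no single change lowers the price at $C$, we get $p_j\ge a_jq$ for $j\notin C$ and $p_j\le a_jq$ for $j\in C$. Therefore
\[ U_j(C)=\max(p_j,a_jq)\qquad\text{and}\qquad V=q+\sum_{j\in N}\max(p_j,a_jq). \]
The last expression is strictly increasing in $q$. So $q$ and the payouts are the same in all equilibria.
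\end{proof}

\section{Special Case: Anti-Dilution Protection}\label{sec:antidilution}

Fixed instruments satisfy (A) with equality, so they leave no margin for the effects of other contracts. The next theorem shows that the conflict between Pre-Money and Post-Money SAFEs found in \cite{vdM21} occurs for every form of protection against other conversions, however slight. It occurs even if the protected instruments respond only to one another.

\begin{thm}\label{thm:rigid}
Suppose that a conversion rule is monotone and that at least one instrument is fixed. Then the rule is solvable if and only if every instrument is fixed.
\end{thm}

\begin{proof}
The ``if'' direction follows from Theorem~\ref{thm:unique}. For the converse, let $z$ be a fixed instrument, with $s_z=a$, and suppose that some instrument is not fixed. Call a set $E\subseteq N-z$ \emph{irregular} if
\begin{itemize}
\item[(i)] $s_i(E+z)>s_i(E)$ for some $i\in E$, or
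\item[(ii)] $s_i(E)>s_i(E-k)$ for some distinct $i,k\in E$.
\end{itemize}
If no set were irregular, we could delete first $z$ and then the other instruments to obtain $s_i(C)=s_i(\{i\})$ for all $i\ne z$ and $C\ni i$. So there is an irregular set. Let $E$ be one of least size, and put
\[ \lambda=\max_{i\in E}\frac{s_i(E+z)}{s_i(E)}\ \ge\ 1 . \]
If $\lambda>1$, let $k$ attain the maximum. If $\lambda=1$, let $k$ be as in (ii). Put $B=E-k$ and $\sigma=s_k(E)$, so that in both cases $s_k(E+z)=\lambda\sigma$. Define
\[ t=1+\sum_{i\in B}s_i(B),\qquad u=1+\sum_{i\in B}s_i(E),\qquad u'=1+\sum_{i\in B}s_i(E+z). \]
By monotonicity and the definition of $\lambda$, we have $t\le u\le u'\le\lambda u$. Moreover $t<\lambda u$. This is clear if $\lambda>1$, and it follows from (ii) if $\lambda=1$.

The set $B$ is not irregular, so $s_i(B+z)=s_i(B)$ for $i\in B$. The conversion ratios of the pair $k,z$ at $B$ are therefore
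\[ x_k=\frac{\sigma}{u},\qquad x_z=\frac{a}{t},\qquad y_k=\frac{\lambda\sigma}{u'+a},\qquad y_z=\frac{a}{u'+\lambda\sigma}. \]
It follows that
\begin{align*}
\Delta_k&=y_k(1+x_z)-x_k=\sigma\cdot\frac{t(\lambda u-u')+a(\lambda u-t)}{tu\,(u'+a)}>0,\\
\Delta_z&=y_z(1+x_k)-x_z=-a\cdot\frac{u(u'-t)+\sigma(\lambda u-t)}{tu\,(u'+\lambda\sigma)}<0 .
\end{align*}
By Lemmas~\ref{lem:local} and~\ref{lem:two}(a), some game for this rule has no equilibrium.
\end{proof}

The existence theorem for Post-Money SAFEs in \cite{vdM21} is proved under the simplifying assumption that there are no options. Theorem~\ref{thm:rigid} shows that this assumption is essential. Here is a concrete instance.

\begin{example}
All quantities other than prices per share are in millions. A company has $10$ common shares, and an option on $2$ more at an exercise price of \$1.06 per share, payable into the proceeds. It has issued two Post-Money SAFEs, with $p_1=1$, $c_1=5$ and $p_2=4$, $c_2=20$. The capitalization in these contracts includes all outstanding options, exercised or not. So each SAFE receives $3$ shares if it converts alone, and $4$ if both convert. The company is sold for $17.9$.

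Investor 1 receives more than $3$ by converting, whatever the others do, and so converts. The game between the other two is shown in Figure~\ref{fig:option}. The option holder wants to exercise exactly when investor 2 cashes out, and investor 2 wants to convert exactly when the option is exercised. There is no equilibrium.
\end{example}

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{r|c|c|}
\multicolumn{1}{r}{} & \multicolumn{1}{c}{Option lapses} & \multicolumn{1}{c}{Option exercised}\\ \cline{2-3}
Investor 2 cashes out & $(4,\ 0)$ & $(4,\ 0.016)$\\
 & price $13.9/13$ & price $16.02/15$\\ \cline{2-3}
Investor 2 converts & $(3.978,\ 0)$ & $(4.004,\ -0.118)$\\
 & price $17.9/18$ & price $20.02/20$\\ \cline{2-3}
\end{tabular}
\caption{Two Post-Money SAFEs and an option. Each cell gives the payout of investor 2 and the net payoff of the option holder, to three decimal places, and the price of a share.\label{fig:option}}
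\end{figure}

\section{Special Case: Definitions of the Capitalization}\label{sec:counting}

We now determine which counting rules work. A counting rule is a \emph{series rule} if $N$ has a partition into classes, called series, such that $i$ counts $j$ exactly when $i$ and $j$ lie in different series. Pre-Money SAFEs form a single series. With Post-Money SAFEs, each instrument is a series by itself.

\begin{thm}\label{thm:series}
For a counting rule, with any stakes for which it is defined, the following are equivalent: it is solvable; it is sound; it is a series rule.
\end{thm}

\begin{proof}
Suppose that the rule is solvable, so that all its restrictions are solvable. If $i$ counts $j$ but $j$ does not count $i$, then in the restriction to $\{i,j\}$ the instrument $j$ is fixed and $i$ is not. This contradicts Theorem~\ref{thm:rigid}, so counting is symmetric. If $i$ and $j$ count each other and a third instrument $k$ counts neither, then in the restriction to $\{i,j,k\}$ the instrument $k$ is fixed and $i$ is not. This is again a contradiction. Hence ``does not count'' is an equivalence relation, and the rule is a series rule.

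Now take a series rule, a profile $C$ and a series $S$. Let $t=1+\sum_{j\in C\setminus S}s_j(C)$. By \eqref{eq:counting}, each $i\in S\cap C$ has $s_i(C)=a_it$, and the total number of shares is $(1+a(S\cap C))t$. It follows that
\begin{equation}\label{eq:series}
w_i(C)=\frac{a_i}{1+a(S\cap C)},\qquad r_j(C)=\frac{a_j}{1+a(S\cap C)}
\end{equation}
for $i\in S\cap C$ and $j\in S\setminus C$. If $i$ and $j$ are in the same series, (A) holds with equality. If not, it holds because $r_i(C+j)=r_i(C)$. For (B), with $i\in S\cap C$, we have
\[ 1+\sum_{j\in D}r_j(C)\ \ge\ 1+\sum_{j\in D\cap S}r_j(C)\ =\ \frac{w_i(C)}{w_i(C\cup D)} . \]
So the rule is sound by Theorem~\ref{thm:main}, and in particular solvable.
\end{proof}

This shows how to repair a mixture of the two SAFEs. If the Pre-Money SAFEs are amended to count the converting Post-Money SAFEs, though still not one another, they become one more series, and the rule is sound.

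So far each investor has held one instrument. In practice an investor may buy several. An \emph{ownership structure} is a partition of $N$ into holdings. The owner of a holding $I$ chooses any subset of $I$ to convert, and receives $U_I(C)=\sum_{i\in I}U_i(C)$. Equilibria and optimum equilibria are defined as before, with the owners as the players.

\begin{thm}\label{thm:owners}
For a counting rule, with any stakes for which it is defined, the following are equivalent.
\begin{itemize}
\item[(i)] For every ownership structure, all $p$ and all $V>p(N)$, there is an equilibrium.
\item[(ii)] For every ownership structure, all $p$ and all $V>p(N)$, there is an optimum equilibrium.
\item[(iii)] Either no instrument counts another (the Pre-Money SAFE), or every instrument counts all the others (the Post-Money SAFE).
\end{itemize}
\end{thm}

\begin{proof}
Clearly (ii) implies (i).

\emph{(iii) implies (ii).} In the Pre-Money case, \eqref{eq:price} shows that a deviation benefits an owner exactly when it lowers the share price $q$. A profile that minimizes $q$ is therefore an equilibrium. At any equilibrium, no change to a single instrument lowers $q$. By the proof of Theorem~\ref{thm:unique}, all such profiles have the same payouts.

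In the Post-Money case, $w_i(C)$ is a constant $b_i$, and
\[ U_I(C)=p(I\setminus C)+b(I\cap C)\bigl(W+p(C)\bigr). \]
As a polynomial in the indicator variables of $C$, this is quadratic with nonnegative cross terms, so it is supermodular. A finite game whose strategy sets are lattices and whose payoffs are supermodular has a greatest equilibrium $C^*$ \cite{Top79}. Also, $U_I$ is nondecreasing in $C\setminus I$. So, as in \cite{MR90}, every equilibrium $C$ satisfies
\[ U_I(C^*)\ \ge\ U_I\bigl((C\cap I)\cup(C^*\setminus I)\bigr)\ \ge\ U_I(C). \]

\emph{(i) implies (iii).} Taking singleton holdings, Theorem~\ref{thm:series} shows that the rule is a series rule. If (iii) fails, there are instruments $1$ and $2$ in one series and an instrument $3$ in another. Let one owner hold $\{1,3\}$, and let all other holdings be singletons. Given $p_1$ and $p_2$, choose the remaining data as in the proof of Lemma~\ref{lem:local}, with $B=\{3\}$ and $D=\{1,2\}$. As shown there, no instrument outside $\{1,2,3\}$ converts in an equilibrium. Converting $3$ strictly increases $U_3$. It does not decrease $U_1$, since it raises the residue and leaves $w_1$ unchanged. So every equilibrium has the form $\{3\}\cup S$ with $S\subseteq\{1,2\}$.

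On these profiles $w_3$ is the constant $\theta=a_3/(1+a_3)$. If $C$ is one of them and $1\notin C$, the owner of $\{1,3\}$ gains
\[ w_1(C+1)\bigl(R(C)+p_1\bigr)+\theta p_1-p_1 \]
by converting $1$. Since $w_1(C+1)+\theta<1$, this has the sign of
\[ \frac{w_1(C+1)}{1-\theta-w_1(C+1)}\,R(C)-p_1 . \]
By \eqref{eq:series}, the gains from converting $1$ and $2$ therefore have the signs in \eqref{eq:two}, with
\[ x_1=\frac{a_1}{1-\theta-\theta a_1},\quad y_1=\frac{a_1}{(1-\theta)(1+a_2)-\theta a_1},\quad x_2=a_2,\quad y_2=\frac{a_2}{1+a_1}. \]
Here all denominators are positive. Now
\[ y_1(1+x_2)=\frac{a_1}{1-\theta-\theta a_1/(1+a_2)}<x_1, \]
while $y_2(1+x_1)>x_2$ because $x_1>a_1$. By Lemma~\ref{lem:two}(a), we can choose $p_1$ and $p_2$ so that there is no equilibrium.
\end{proof}

Counting other instruments only in part gives no further designs, if the guarantee is to hold for all stakes. Suppose that in \eqref{eq:counting} the shares of $j$ enter the capitalization of $i$ with weight $m\in[0,1]$, and those of $i$ enter that of $j$ with weight $m'\in[0,1]$. Solving the two equations for $C=\{i,j\}$ shows that $\Delta_i$ and $\Delta_j$ at $\emptyset$ have the signs of
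\[ m(1+a_j)-m'(1-m)a_i\qquad\text{and}\qquad m'(1+a_i)-m(1-m')a_j . \]
If $m'>0$ and $m<1$, take $a_i$ large and then all other stakes small. The rule is defined, and $\Delta_i<0<\Delta_j$. By symmetry, solvability for all stakes forces $m=m'\in\{0,1\}$.

\section{Complexity for Mixed SAFE Types}\label{sec:mixed}

A mixture of Pre-Money and Post-Money SAFEs is never a series rule. A company that has issued both might still hope to check that its own principals and caps cause no trouble. We show that this is hard.

A \emph{mixed portfolio} is a list of capped SAFEs of the two types, with rational principals and caps written in binary. For a Post-Money SAFE put $b_j=p_j/c_j$; these numbers must sum to less than $1$. Suppose that the sets $P$ of Pre-Money SAFEs and $Q$ of Post-Money SAFEs convert. By Section~\ref{sec:countingdef},
\begin{equation}\label{eq:mixed}
w_j=b_j\quad(j\in Q),\qquad w_i=\bigl(1-b(Q)\bigr)\frac{p_i/c_i}{1+\sum_{k\in P}p_k/c_k}\quad(i\in P).
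\end{equation}

We use the following theorem of Eggermont and Woeginger \cite{EW12} (see also \cite{CCLW14}). Given positive integers $q_1,\dots,q_m$ and $L_0\le H_0$ in binary, it is $\Sigma_2^p$-complete to decide whether some integer in $[L_0,H_0]$ fails to be the sum of a subset of the $q_i$. The complementary problem is therefore $\Pi_2^p$-complete.

\begin{thm}\label{thm:complexity}
Given a mixed portfolio and a rational $V$, it is NP-complete to decide whether there is an equilibrium. Given a mixed portfolio, it is $\Pi_2^p$-complete to decide whether there is an equilibrium for every $V>0$. Both statements hold even if there are only two Post-Money SAFEs and all the Pre-Money SAFEs have the same cap.
\end{thm}

\begin{proof}
\emph{Membership.} The first problem is clearly in NP. For the second, by \eqref{eq:gain} the set of equilibria depends only on how $W$ compares with the numbers $p_j/r_j(C)-p(C)$, which are rationals of polynomial length. The set of $W>0$ with no equilibrium is open. It is bounded, because $N$ is an equilibrium for large $W$. If it is nonempty, it therefore contains the midpoint of two of these numbers, or of one of them and $0$. So it suffices to quantify over values $V$ of polynomial length.

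\emph{The portfolio.} Take an instance $q_1,\dots,q_m,L_0,H_0$, and put
\[ M=2H_0+\sum_i q_i,\qquad L=mM+L_0,\qquad H=mM+H_0,\qquad Y=H-L+1 . \]
Fix any positive integer $c$. Issue $2m$ Pre-Money SAFEs with cap $c$, whose principals are $M+q_1,\dots,M+q_m$ and $m$ copies of $M$. Call a number \emph{attainable} if it is the total principal of a set of these SAFEs. A set of $k$ of them has total in $[kM,(k+1)M)$. Hence, for $L_0\le t\le H_0$, the number $mM+t$ is attainable exactly when $t$ is a subset sum of the $q_i$. Each of the principals is at least $2Y$, their total is at least $H$, and $Y\le H$.

Issue also two Post-Money SAFEs $u$ and $v$, with
\[ p_u=c+H,\qquad c_u=2p_u,\qquad p_v=2Y-1,\qquad c_v=c_u+2Y . \]
Then $b_u=1/2$ and $b_v<1/2$.

\emph{The incentives.} Write $W=c+y$. For a profile, let $x$ be the total principal of the converting Pre-Money SAFEs, let $Q\subseteq\{u,v\}$ be the set of converting Post-Money SAFEs, and put $z=x+y-H$. The residue is $R=p_u+z+p(Q)$. The gains of the members of $Q$ are as follows.
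\[
\begin{array}{c|cc}
Q & \text{gain of } u & \text{gain of } v\\ \hline
\{u\} & z/2 & \\
\{v\} & & b_v(z-1-p_u)\\
\{u,v\} & Y+(z-1)/2 & b_v(z-1)
\end{array}
\]
So neither $u$ nor $v$ can profitably deviate in exactly the following three cases:
\begin{equation}\label{eq:cases}
Q=\emptyset,\ z\le0;\qquad Q=\{u\},\ 0\le z\le1;\qquad Q=\{u,v\},\ z\ge1 .
\end{equation}
Let $G=b(Q)R-p(Q)$ be the total gain of the members of $Q$. For the three sets $Q$ in \eqref{eq:cases}, and any $z$, it equals $0$, $z/2$ and $Y+(b_u+b_v)(z-1)$ respectively. By \eqref{eq:mixed}, a converting Pre-Money SAFE $i$ receives
\[ p_i\,\frac{(1-b(Q))R}{c+x}=p_i\Bigl(1+\frac{y-G}{c+x}\Bigr), \]
so its gain has the sign of $y-G$. We consider three ranges of $y$.

\emph{If $y\le0$,} the empty profile is an equilibrium.

\emph{If $0<y<Y$,} every equilibrium has $Q=\{u\}$. Indeed, if $Q=\emptyset$, then all the Pre-Money SAFEs must convert, so $z>0$, contrary to \eqref{eq:cases}. If $Q=\{u,v\}$ and $z\ge1$, then $G\ge Y>y$, so none of them converts, and $z=y-H<0$, a contradiction. An equilibrium therefore requires an attainable $x\in[H-y,H-y+1]$. When $y$ is not an integer, the only integer in this interval is $H-\lfloor y\rfloor$.

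Conversely, for any $y$ in this range, suppose that $x=H-\lfloor y\rfloor$ is attainable. Let a set with this total convert, together with $u$. Then $z=y-\lfloor y\rfloor$ lies in $[0,1)$, and $G=z/2\le y$. If a further Pre-Money SAFE $i$ converted, $G$ would become $(z+p_i)/2\ge Y>y$. So this profile is an equilibrium.

\emph{If $y\ge Y$ and $L$ is attainable,} there is an equilibrium. Start with $Q=\{u,v\}$ and $x=L$. Then $z=1+y-Y\ge1$ and $G=Y+(b_u+b_v)(y-Y)\le y$. Add Pre-Money SAFEs for as long as it is possible to keep $G\le y$. This preserves $z\ge1$, and the final profile is an equilibrium.

\emph{Conclusion.} As $y$ ranges over $(0,Y)$, or just over its non-integer points, $H-\lfloor y\rfloor$ ranges over the integers in $[L,H]$. With Lemma~\ref{lem:small}, it follows that there is an equilibrium for every $V$ if and only if every integer in $[L_0,H_0]$ is a subset sum of the $q_i$. This proves $\Pi_2^p$-hardness. For NP-hardness take $L_0=H_0$ and $y=1/2$. There is then an equilibrium if and only if $H_0$ is a subset sum.
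\end{proof}

\section{Related Work and Open Problems}\label{sec:related}

The game, the criterion of an optimum equilibrium, and the formalization of the SAFE contracts are due to van der Meyden \cite{vdM21}. That paper gives sufficient conditions within the class of linear rules, and two-player examples of both kinds of failure in Lemma~\ref{lem:two}(a) and (b). We know of no earlier necessary and sufficient condition for soundness, and of no hardness result for these contracts. Conversion decisions at exit also enter the valuation of venture-backed companies, as in Gornall and Strebulaev \cite{GS20}.

The closest characterization that we know is that of Guo \cite{Guo12}, who builds on joint work with Rutkowski. In his games a player may exit for a fixed payoff, and the resulting discrepancy is redistributed among those who stay. He shows that, for nonzero redistribution weights, the game is weakly unilaterally competitive for all payoffs exactly when the weights have a proportional form. When the underlying proportions sum to at most one, he proves that an equilibrium exists and that its payoffs are unique. After a change of variables this covers our rules with all instruments fixed, which is why one direction of Theorem~\ref{thm:unique} is not new. Sound rules form a larger class, in which equilibrium payouts need not be unique.

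Asking which sharing rules guarantee a pure equilibrium for all values of the other data is an established approach in algorithmic game theory. Chen, Roughgarden and Valiant \cite{CRV10} and Gopalakrishnan, Marden and Wierman \cite{GMW14} answer the question for cost sharing games, and Harks and Klimm \cite{HK12} for the cost functions of weighted congestion games. We follow them in deriving necessary conditions from small embedded games. The withdrawal procedure has the form of Moulin's mechanism \cite{Mou99,MS01}. The usual analysis of that mechanism, like the theory of supermodular games \cite{Top79,MR90}, assumes that one player's participation never discourages another's. This already fails for Pre-Money SAFEs. Conditions (A) and (B) give the corresponding property only for entrants who would not gain by entering, and that turns out to be enough. Oren, Schapira and Tennenholtz \cite{OST13} study general games in which one of two moves has a fixed payoff, and prove that equilibrium existence is NP-hard. Their reduction chooses each player's payoff function freely, whereas Theorem~\ref{thm:complexity} uses only the two standard contracts.

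Several questions remain. We have characterized soundness for all rules, but solvability only in the settings of Corollary~\ref{cor:linear} and Theorems~\ref{thm:rigid} and~\ref{thm:series}. In general, (A) is sufficient for solvability and the absence of a pair with $\Delta_i<0<\Delta_j$ is necessary, and we do not know an exact condition. For investors with several instruments, our classification covers counting rules only. The hardness results use numbers written in binary, and do not rule out a pseudo-polynomial algorithm. Finally, participating preferred stock, whose holder receives both a preference and a part of the residue, lies outside our model. It would be useful to know what replaces (A) and (B) when such stock is present.

\begin{thebibliography}{CCLW14}

\bibitem[CCLW14]{CCLW14}
A.~Caprara, M.~Carvalho, A.~Lodi, and G.~J. Woeginger.
A study on the computational complexity of the bilevel knapsack problem.
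\emph{SIAM Journal on Optimization}, 24(2), 2014.

\bibitem[CRV10]{CRV10}
H.-L. Chen, T.~Roughgarden, and G.~Valiant.
Designing network protocols for good equilibria.
\emph{SIAM Journal on Computing}, 39(5), 2010.

\bibitem[EW12]{EW12}
C.~E.~J. Eggermont and G.~J. Woeginger.
Motion planning with pulley, rope, and baskets.
In \emph{Proc.\ STACS 2012}, LIPIcs 14, 2012.

\bibitem[GMW14]{GMW14}
R.~Gopalakrishnan, J.~R. Marden, and A.~Wierman.
Potential games are necessary to ensure pure Nash equilibria in cost sharing games.
\emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[GS20]{GS20}
W.~Gornall and I.~A. Strebulaev.
Squaring venture capital valuations with reality.
\emph{Journal of Financial Economics}, 135:120--143, 2020.

\bibitem[Guo12]{Guo12}
I.~Guo.
Unilaterally competitive multi-player stopping games.
arXiv:1211.4113, 2012.

\bibitem[HK12]{HK12}
T.~Harks and M.~Klimm.
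On the existence of pure Nash equilibria in weighted congestion games.
\emph{Mathematics of Operations Research}, 37(3), 2012.

\bibitem[Mou99]{Mou99}
H.~Moulin.
Incremental cost sharing: characterization by coalition strategy-proofness.
\emph{Social Choice and Welfare}, 16(2), 1999.

\bibitem[MR90]{MR90}
P.~Milgrom and J.~Roberts.
Rationalizability, learning, and equilibrium in games with strategic complementarities.
\emph{Econometrica}, 58(6), 1990.

\bibitem[MS01]{MS01}
H.~Moulin and S.~Shenker.
Strategyproof sharing of submodular costs: budget balance versus efficiency.
\emph{Economic Theory}, 18(3), 2001.

\bibitem[OST13]{OST13}
S.~Oren, M.~Schapira, and M.~Tennenholtz.
Pay or play.
arXiv:1309.6854, 2013.

\bibitem[Top79]{Top79}
D.~M. Topkis.
Equilibrium points in nonzero-sum $n$-person submodular games.
\emph{SIAM Journal on Control and Optimization}, 17(6), 1979.

\bibitem[vdM21]{vdM21}
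R.~van~der Meyden.
A game theoretic analysis of liquidity events in convertible instruments.
arXiv:2111.12237, 2021.

\end{thebibliography}

\end{document}
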